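# Gradient Descent Tunes the Residual Weights of Normalization-Free ResNets and Trains Them in Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Normalization-free residual networks (N-F ResNets) multiply each residual branch by a learnable scalar. Their existing convergence guarantee gives these scalars no advantage over fixed ones, and it depends on a kernel eigenvalue that can be exponentially small. We show that training the scalars removes this dependence. Gradient descent (GD), with weight decay on the output layer, fits $n$ separated inputs with depth, width and running time polynomial in $n$ and the inverse separation. The labels only need to produce a non-negligible first gradient. The result covers tanh, sigmoid, softplus, GELU and swish. During training, all residual weights of a depth-$H$ network rise together from $1/H$ to order $1/\sqrt H$, and the resulting composition repairs the conditioning of the kernel. If the scalars are frozen, or if weight decay is omitted, a sufficiently wide network can need time $e^{\Omega(\sqrt n)}$.**

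## I. Introduction

Deep ResNets can be trained without normalization when each residual branch carries a learnable multiplier [2]–[4]. Zhang et al. [1] gave a convergence theorem for such networks, with the residual weights initialized at the reciprocal of the depth (*RecipDepth Init*). They also observed that trained multipliers outperform the fixed ones analyzed in [5].

Their theorem does not explain this observation. Like the fixed-scale result, it needs width and time polynomial in $1/\lambda_0$, where $\lambda_0$ is the least eigenvalue of a kernel matrix at initialization. For smooth activations and low-dimensional data, such eigenvalues can be exponentially small in a power of the sample size [6]. An analysis that keeps the kernel near its initial value cannot overcome this. We ask whether training the multipliers can.

We study the network

$$
\begin{aligned}
x^{(1)}&=\sqrt{c_\sigma/m}\;\sigma(\mathbf W^{(1)}x),\\
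x^{(h)}&=x^{(h-1)}+\frac{\alpha_h}{H\sqrt m}\;\xi^{(h)}\odot\sigma(\mathbf W^{(h)}x^{(h-1)}),\quad 2\le h\le H,\\
f(x,\theta)&=a^\top x^{(H)} .
\end{aligned}\tag{1}
$$

Here $m$ is the width, $c_\sigma=1/E\sigma(Z)^2$ with $Z\sim\mathcal N(0,1)$, and $\theta=(\{\mathbf W^{(h)}\},a,\{\alpha_h\})$. The vectors $\xi^{(h)}\in\{\pm1\}^m$ are fixed random signs that center the branches. For an odd activation they can be absorbed into the rows of $\mathbf W^{(h)}$, which changes neither the initial law nor the GD dynamics. For tanh, (1) is therefore exactly the network of [1].

Our contributions are the following.

- We prove that GD trains (1) in polynomial time with no assumption on any least eigenvalue (Theorem 1).
- We show that the multipliers stay nearly equal and find the scale $H^{-1/2}$, while the Jacobians obey bounds independent of depth (Theorem 2).
- We prove exponential lower bounds when either the training of the multipliers or the weight decay is removed (Theorem 3).

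To our knowledge, this is the first superpolynomial separation between trained and fixed residual multipliers.

## II. Related Work

### A. N-F ResNets

Fixup [2], SkipInit [3] and ReZero [4] use learnable branch multipliers. Brock et al. [7] identified the need to center the branches. The scale $H^{-1/2}$ is known to be critical at initialization [8], [9]. The kernel recursion that we use appears in [8], [10], and [10] computes its growth rates for tanh. Cohen et al. [11] measured how trained multipliers scale with depth. Recent work uses learnable multipliers to free layer scales from weight decay in language models [12], and proves an optimization advantage for scale vectors in a linear model [13].

### B. Theoretical analysis of neural networks

For ReLU, separation of the inputs suffices for polynomial-time training [14]. For smooth ResNets, the guarantees of [1], [5] depend on the initial least eigenvalue, and those of [15], [16] need an initial loss that is small relative to a conditioning constant. Wang [17] treats general architectures outside the kernel regime and obtains convergence to a neighborhood of a stationary point.

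The closest results are those of Panigrahi et al. [6] and Agarwal et al. [18]. They show that sufficiently deep feedforward networks with suitable centered activations have a well-conditioned kernel *at initialization*. The idea that composition improves conditioning is theirs. Our network can start with an exponentially ill-conditioned kernel, and we prove that GD itself repairs it.

We also use the Hermite expansion of kernels [19], and the elimination of a fast linear layer, known as variable projection [20] or the two-timescale regime [21]. Here the two timescales come from the factor $1/H$ in (1), and all parameters share one step size.

## III. Preliminaries

### A. Notations

Norms are Euclidean for vectors and spectral for matrices unless marked otherwise. The letters $c,C$ denote positive constants that depend only on $\sigma$.

| Notation | Description |
|---|---|
| $\gamma_h=\alpha_h/H$ | Residual weight of layer $h$ |
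| $s_h=\gamma_h^2$, $\ S=\sum_{h\ge2}s_h$ | Squared residual weights and their sum |
| $\mathbf X=[x_1^{(H)},\dots,x_n^{(H)}]$ | Last-layer features of the training inputs |
| $\mathbf G=\mathbf X^\top\mathbf X$ | Gram matrix |
| $u=\mathbf X^\top a$, $\ r=u-y$ | Predictions and residual |
| $v_p(q)=E\,\sigma^{(p)}(\sqrt qZ)^2$ | Gaussian moments of the derivatives of $\sigma$ |

*Assumption 1:* The entries of $\mathbf W^{(h)}(0)$ are $\mathcal N(0,1)$, those of $\xi^{(h)}$ are uniform signs, and all are independent. Moreover, $\alpha_h(0)=1$ and $\|a(0)\|\le2$.

*Assumption 2:* The activation is not affine, and $\sigma'$ extends to a bounded holomorphic function on a strip around $\mathbb R$. There is $L\ge1$ such that, for all $q\ge1$,

$$
|E\sigma'(\sqrt qZ)|\ge\frac1{L\sqrt q},\qquad E\big[Z^2\sigma'(\sqrt qZ)^2\big]\le L\,v_1(q).
$$

*Remark 1:* All five activations named in [1] qualify. Softplus, GELU and swish satisfy $\sigma(z)-\sigma(-z)=z$, so $E\sigma'=1/2$ and $v_1\ge1/4$. For tanh and sigmoid, $\sigma'$ is positive, even and decreasing in $|z|$. Positivity gives the first inequality, and Chebyshev's association inequality gives the second.

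### B. Problem Setup

The inputs $x_1,\dots,x_n\in\mathbb R^d$ are unit vectors with $|x_i^\top x_j|\le1-\delta$ for $i\ne j$. The labels form a vector $y$. All parameters are trained by

$$
\theta(k+1)=\theta(k)-\eta\nabla\mathcal L_\mu(\theta(k)),\qquad
\mathcal L_\mu=\tfrac12\|u-y\|^2+\tfrac\mu2\|a\|^2 .
$$

For a positive semidefinite (PSD) matrix $\mathbf K$, define $\Phi(\mathbf K)_{ij}=E\,\sigma(z_i)\sigma(z_j)$, where $z\sim\mathcal N(0,\mathbf K)$. The first-layer kernel is $\mathbf K^{(1)}=c_\sigma\Phi([x_i^\top x_j])$.

*Assumption 3:* For a sufficiently large constant $C_0=C_0(\sigma)$,

$$
N\ge\max\Big\{C_0,\ n,\ \frac1\delta,\ \|y\|,\ \frac1{y^\top\mathbf K^{(1)}y}\Big\},
$$

$$
0<\mu\le1,\qquad H\ge(N/\mu)^{C_0},\qquad m\ge H^{C_0},\qquad 0<\eta\le N^{-C_0}.
$$

*Remark 2:* The labels enter through $y^\top\mathbf K^{(1)}y$, which involves no matrix inverse. When $a(0)=0$, this is essentially the squared norm of the first gradient. If all $x_i^\top x_j\ge0$, as after appending a constant coordinate, then $\mathbf K^{(1)}$ has nonnegative entries and unit diagonal. Every nonnegative label vector then satisfies $y^\top\mathbf K^{(1)}y\ge\|y\|^2$. This covers every nonzero 0/1 labeling, and arbitrary bounded labels after a constant shift.

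We write $P$ for a bound of the form $N^C$ and $Q$ for one of the form $(N/\mu)^C$. These may change from line to line, but their exponents never depend on $C_0$. We may therefore take $Q$ below any fixed power of $H$, and $H$ below any fixed power of $m$.

## IV. Main Results

### A. Polynomial-time convergence of N-F ResNets

*1) Proof sketch:* The multipliers move much more slowly than $a$, so $a$ tracks the ridge solution for the current features. The kernel recursion is an Euler scheme with steps $s_h$ for an autonomous equation. Lengthening any one step therefore has nearly the same effect on the final kernel, and that effect is PSD. It follows that all multipliers grow at nearly the same relative rate. This rate is at least inverse polynomial, even when the unfitted part of the labels is invisible to the current kernel. A moment argument then shows that the kernel becomes well conditioned while the Jacobians are still polynomially bounded.

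*2) Detailed Results:*

*Definition 1:* Put $q_1=\chi_1=1$ and, for $2\le h\le H$,

$$
\begin{aligned}
\mathbf K^{(h)}&=\mathbf K^{(h-1)}+s_h\Phi(\mathbf K^{(h-1)}),\\
q_h&=q_{h-1}+s_hv_0(q_{h-1}),\\
\chi_h&=\chi_{h-1}\big(1+s_hv_1(q_{h-1})\big).
\end{aligned}\tag{2}
$$

Every diagonal entry of $\mathbf K^{(h)}$ equals $q_h$. We call $\chi=\chi_H$ the *gain*. Let $k_*$ be the first iteration at which $\chi\ge N^9$. It can be detected from the multipliers alone.

Assumptions 1–3 are in force throughout. All proofs are in the Appendix.

*Lemma 1 (Large gain implies good conditioning):* Suppose that all $s_h\le1$. Then

$$
q_H\le C\chi,\qquad \sum_hs_hv_1(q_{h-1})\le C\log\chi,\qquad c\log\chi\le S\le C\chi. \tag{3}
$$

If also $\chi\ge N^9$, then $\lambda_{\min}(\mathbf K^{(H)})\ge\chi^{-6}$.

*Definition 2:* Let $\mathcal G$ be the set of $\gamma$ with $\max_hs_h\le H^{-1/2}$ and $\chi\le N^{10}$. Let $\Theta$ be the set of parameters with $\gamma\in\mathcal G$ and $\|\mathbf W^{(h)}-\mathbf W^{(h)}(0)\|_F\le m^{-0.4}$ for all $h$.

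*Lemma 2 (The finite network):* With probability at least $1-e^{-H}$, the following statements hold throughout $\Theta$.

1. $\|\mathbf G-\mathbf K^{(H)}\|\le m^{-1/50}$.
2. $\|\partial\mathbf G/\partial\gamma_h-2\gamma_h\Phi(\mathbf K^{(H)})\|\le P|\gamma_h|H^{-1/2}+m^{-1/50}$ for every $h$.
3. $\|\mathbf X\|\le P$ and $\|\partial\mathbf X/\partial\gamma_h\|\le P$. The derivative of $\mathbf X$ with respect to all hidden weights has norm at most $m^{-0.43}$.
4. Every column of every Jacobian $\partial x_i^{(H)}/\partial x_i^{(h)}$ has norm in $[1/2,P]$.

The important feature of item 2 is that the same PSD matrix $\Phi(\mathbf K^{(H)})$ appears for every layer.

Let $\hat a=\mathbf X(\mathbf G+\mu\mathbf I)^{-1}y$ be the ridge solution, and put $e_k=\|a(k)-\hat a(k)\|$.

*Lemma 3 (The multipliers grow together):* On the event of Lemma 2, $\eta k_*\le H^{9/4}$. There are rates $\rho_j\in[1/Q,Q]$ such that, with $g_k=H^{-1}\prod_{j<k}(1+\eta\rho_j/H^2)$, every $k\le k_*$ satisfies

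$$
\theta(k)\in\Theta,\qquad \chi\le2N^9,\qquad \max_h\Big|\frac{\gamma_h(k)}{g_k}-1\Big|\le H^{-1/5}, \tag{4}
$$

$$
e_k\le Q(1-\eta\mu/2)^k+Qg_k/H. \tag{5}
$$

**Theorem 1 (Convergence without a least-eigenvalue assumption):** With probability at least $1-e^{-H}$, we have $k_*\le H^{9/4}/\eta$ and

$$
\lambda_{\min}(\mathbf G(k_*))\ge3N^{-55},\qquad \|y-u(k_*)\|\le\mu N^{56}.
$$

If the weight decay is switched off from iteration $k_*$ onward, then for all $k\ge k_*$,

$$
\|y-u(k)\|\le(1-\eta N^{-55})^{k-k_*}\,\|y-u(k_*)\| .
$$

With the constant weight decay $\mu=\varepsilon N^{-56}$, GD thus reaches error $\varepsilon$ with depth, width and iteration count polynomial in $N/\varepsilon$. With $\mu=1$ and one switch, a network of size polynomial in $N$ converges to zero loss, and reaches error $\varepsilon$ in $\mathrm{poly}(N)\log(1/\varepsilon)$ iterations. Neither iteration bound depends on $m$.

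### B. The learned scale and the stability of gradients

**Theorem 2 (GD finds the scale $H^{-1/2}$):** On the same event, for every $k\le k_*$,

$$
\frac{\max_h\alpha_h(k)}{\min_h\alpha_h(k)}\le1+3H^{-1/5},\qquad
\frac12\le\frac1{\sqrt m}\bigg\|\frac{\partial x_i^{(H)}}{\partial x_i^{(h)}}\bigg\|_F\le P\quad\text{for all }i,h.
$$

At iteration $k_*$, every residual weight is within a factor two of $\sqrt{S/H}$, where $c\log N\le S\le P$. For softplus, GELU and swish, $S\le C\log N$. For tanh and sigmoid, $S\le C\log^2N$.

The bounds on $S$ and on the Jacobians do not depend on depth or width.

*Remark 3:* For tanh, $q_H\le1+S$, so the preactivations only reach standard deviation $O(\log N)$. No single activation becomes polynomially sharp. The improvement in conditioning comes from composing many small blocks.

### C. Comparison with the fixed-scale scheme

For even $n$, consider

$$
x_i=\tfrac1{\sqrt2}\big(\cos\tfrac{2\pi i}n,\ \sin\tfrac{2\pi i}n,\ 1\big),\qquad y_i=\tfrac{1+(-1)^i}2 . \tag{6}
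$$

For $i\ne j$ we have $0\le x_i^\top x_j\le1-4/n^2$. By Remark 2, Theorem 1 applies with $N=n^2$ once $n$ is large.

**Theorem 3 (Both ingredients are needed):** There is $c=c(\sigma)>0$ with the following property. Take the data (6) with $n$ large, take $H,m$ as in Assumption 3 with $N=n^2$, and let $M=\min\{e^{c\sqrt n},m^c\}$. On the event of Lemma 2, $\|y-u\|\ge\sqrt n/3$ in each of these cases.

- (a) The multipliers are frozen at $\alpha_h=1$, and GD runs with any $\mu\in[0,1]$ and any $\eta\le1/(3n)$ for at most $M/\eta$ iterations.
- (b) All parameters follow the gradient flow of $\mathcal L_0$ for time at most $M$.

For $m\ge e^{\sqrt n}$, both procedures need time $e^{\Omega(\sqrt n)}$. At that same width and a polynomial depth, Theorem 1 gives polynomially many iterations.

## V. Conclusions

Learnable residual multipliers let GD repair an exponentially ill-conditioned kernel. Under output weight decay they move the network from the scale $1/H$ to the scale $H^{-1/2}$, where training takes polynomial time. A network initialized at the final scale would also be well conditioned. Our result is that GD reaches this scale by itself.

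The polynomial exponents are large, and we have not optimized them. The hidden matrices are trained but move very little, so the change in representation is due to the multipliers. We make no claim about test error, or about leaving weight decay on indefinitely after $k_*$.

## Appendix

### A. Proof of Lemma 1

All derivatives of $\sigma$ of positive order are bounded. The functions $\sigma,\sigma',\sigma''$ are continuous and not identically zero. For $q\ge1$, the density of $\sqrt qZ$ is at least $c/\sqrt q$ on any fixed compact set. Hence

$$
v_0(q),\ v_1(q),\ v_2(q)\ge c/\sqrt q. \tag{7}
$$

Apply the Gaussian Poincaré inequality to the odd extensions of $\sigma-\sigma(0)$ from the two half-lines. This gives $E(\sigma(\sqrt qZ)-\sigma(0))^2\le qv_1(q)$. Together with (7), it yields

$$
v_0(q)\le q\,v_1(q)\,(1+Cq^{-1/4}). \tag{8}
$$

*The bounds (3).* Put $d_h=(q_h-q_{h-1})/q_{h-1}$, so that $d_h\le C$. By (8), $s_hv_1(q_{h-1})\ge d_h-Cd_hq_{h-1}^{-1/4}$. Therefore

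$$
\log\frac{q_H}\chi\le C\sum_h\frac{q_h-q_{h-1}}{q_{h-1}^{5/4}}\le C\int_1^\infty q^{-5/4}\,dq\le C .
$$

Since $s_hv_1\le C$, the sum $\sum_hs_hv_1(q_{h-1})$ is comparable to $\log\chi$. This gives $\log\chi\le CS$. By (7), it also gives

$$
S\le C\sqrt{q_H}\,\log\chi\le C\chi. \tag{9}
$$

*A power series.* If centered jointly Gaussian $z,z'$ have variance $q$ and covariance $t$, Mehler's formula gives

$$
E\sigma(z)\sigma(z')=F_q(t):=\sum_{j\ge0}\frac{(E\sigma^{(j)}(\sqrt qZ))^2}{j!}\,t^j,\qquad F_q^{(p)}(q)=v_p(q). \tag{10}
$$

Thus $\mathbf K^{(h)}_{il}=\kappa_h(x_i^\top x_l)$, where $\kappa_1=c_\sigma F_1$ and $\kappa_h=\kappa_{h-1}+s_hF_{q_{h-1}}\circ\kappa_{h-1}$. These series have nonnegative coefficients, and $\kappa_h(1)=q_h$.

Differentiating at $t=1$, with $v_p=v_p(q_{h-1})$, gives $\kappa_h'=c_\sigma v_1(1)\chi_h$ and

$$
\begin{aligned}
\kappa_h''&=(1+s_hv_1)\kappa_{h-1}''+s_hv_2(\kappa_{h-1}')^2,\\
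\kappa_h'''&=(1+s_hv_1)\kappa_{h-1}'''+s_h\big(3v_2\kappa_{h-1}'\kappa_{h-1}''+v_3(\kappa_{h-1}')^3\big).
\end{aligned}
$$

Divide by $\chi_h$, sum over layers and use $S\le C\chi$. This yields $\kappa_h''\le C\chi^3$, and then $\kappa_H'''\le C\chi^5$.

For a lower bound, note that $\chi_h^2-\chi_{h-1}^2\le Cs_h\chi_{h-1}^2$ and $v_2\ge c\chi^{-1/2}$. For $\chi\ge2$ it follows that

$$
\kappa_H''\ge c\chi^{-1/2}\sum_hs_h\chi_{h-1}^2\ge c\chi^{3/2}.
$$

*Mass at high degree.* Write $\kappa_H(t)=\sum_jb_jt^j$. Put $D=\lceil\log(2n)/\delta\rceil+2\le N^2$ and $T=\sum_{j\ge D}b_j$. Degrees below $D$ contribute at most $D^2q_H\le CN^4\chi$ to $\kappa_H''(1)$. When $\chi\ge N^9$, this is less than half of the total. By Hölder's inequality,

$$
c\chi^{3/2}\le\sum_{j\ge D}j^2b_j\le\Big(\sum_{j\ge D}j^3b_j\Big)^{2/3}T^{1/3}\le(C\chi^5)^{2/3}\,T^{1/3}.
$$

Hence $T\ge c\chi^{-11/2}$.

Every matrix $[(x_i^\top x_l)^j]$ is PSD. For $j\ge D$, it has unit diagonal and off-diagonal entries of size at most $1/(2n)$, so it is at least $\mathbf I/2$. Therefore $\lambda_{\min}(\mathbf K^{(H)})\ge T/2\ge\chi^{-6}$. ∎

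### B. Stability of the kernel recursion

Write $\sigma_i=\sigma(z_i)$ with $z\sim\mathcal N(0,\mathbf K)$. Gaussian interpolation gives the derivative of $\Phi$ along segments of PSD matrices:

$$
D\Phi(\mathbf K)[\mathbf E]_{ij}=E[\sigma_i'\sigma_j']\,\mathbf E_{ij}+\tfrac12E[\sigma_i''\sigma_j]\,\mathbf E_{ii}+\tfrac12E[\sigma_i\sigma_j'']\,\mathbf E_{jj}. \tag{11}
$$

Applying it once more shows that $\Phi$ and its first two derivatives are bounded by $P$ on PSD matrices of norm at most $P$. Since $n\le N$, entrywise and spectral bounds differ only by a factor $P$.

*Lemma 4:* Let $\gamma\in\mathcal G$.

- (a) If $\mathbf E_h=\mathbf E_{h-1}+s_hD\Phi(\mathbf K^{(h-1)})[\mathbf E_{h-1}]+\mathbf R_h$ for $h>l$, then $\|\mathbf E_h\|\le P\big(\|\mathbf E_l\|+\sum_{l<j\le h}\|\mathbf R_j\|\big)$.
- (b) Let $\mathbf Y_h$ be PSD matrices with $\|\mathbf Y_1-\mathbf K^{(1)}\|\le\epsilon_1$. Suppose that $\|\mathbf Y_h-\mathbf Y_{h-1}-s_h\Phi(\mathbf Y_{h-1})\|\le\epsilon_h$ whenever $\|\mathbf Y_{h-1}-\mathbf K^{(h-1)}\|\le1$. If $\epsilon=\sum_h\epsilon_h\le H^{-1/4}$, then $\|\mathbf Y_h-\mathbf K^{(h)}\|\le P\epsilon$ for all $h$.
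- (c) Changing the $s_h$ by a total amount $\epsilon\le H^{-1/2}$ changes each $\mathbf K^{(h)}$ and $\log\chi$ by at most $P\epsilon$.

*Proof:* (a) A diagonal entry is multiplied by $1+s_hv_0'(q_{h-1})$. By Assumption 2 and (8),

$$
|v_0'(q)|=q^{-1/2}\,|E[Z\sigma\sigma']|\le\sqrt{v_0/q}\,\sqrt{Lv_1}\le Cv_1(q).
$$

By (3), products of these factors are at most $\chi^C\le P$. This proves the claim on the diagonal.

An off-diagonal entry is multiplied by a factor of size at most $1+s_hv_1(q_{h-1})$. By (11), it also receives at most $Ps_h$ times the largest diagonal entry. Since $S\le P$, the claim follows.

(b) As long as $\mathbf E_h=\mathbf Y_h-\mathbf K^{(h)}$ has norm at most one, it satisfies (a) with $\|\mathbf R_h\|\le\epsilon_h+Ps_h\|\mathbf E_{h-1}\|^2$. So for a fixed $P_0=N^C$,

$$
\|\mathbf E_h\|\le P_0\Big(\epsilon+\max_{j<h}\|\mathbf E_j\|^2\Big).
$$

Since $4P_0^2\epsilon\le1$, induction gives $\|\mathbf E_h\|\le2P_0\epsilon$.

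(c) Apply (b) to the perturbed recursion, with $\epsilon_h=P|\Delta s_h|$. For $\log\chi$, use that $v_1$ is bounded and Lipschitz on $[1,\infty)$. ∎

### C. Proof of Lemma 2

Let $\tau=m^{-1/40}$. In this section, $\lesssim$ hides a fixed power of $H$. Write $\mathbf J_i^{l\to h}=\partial x_i^{(h)}/\partial x_i^{(l)}$ and $p_{l,i}^{(h)}=\partial x_i^{(h)}/\partial\gamma_l$, and let $\mathbf G^{(h)}$ be the Gram matrix at layer $h$. For $h\ge l$,

$$
p_{l,i}^{(h)}=\mathbf J_i^{l\to h}\big(\xi^{(l)}\odot\sigma(\mathbf W^{(l)}x_i^{(l-1)})\big)/\sqrt m. \tag{12}
$$

*Step 1: concentration on a net.* Choose a $1/m$-net of $\mathcal G$ in the maximum norm, consisting of at most $(3m)^H$ points of $\mathcal G$. In Steps 1–4, $\gamma$ is a net point and the hidden weights have their initial values.

Split $\mathbb R^m$ into $\lceil m^{0.1}\rceil$ coordinate subspaces of dimension at most $\lceil m^{0.9}\rceil$. Let $\mathcal V$ consist of a $1/2$-net of the unit sphere of each subspace, together with all coordinate vectors. Then $|\mathcal V|\le\exp(Cm^{0.9})$.

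Condition on the layers below $h$, and let $x,b,b'$ be vectors determined by them. For Gaussian $w$, the functions

$$
\phi(w)=\frac{\sigma(w^\top x)}{1+\|x\|}\qquad\text{and}\qquad\phi(w)=\sigma'(w^\top x)\frac{w^\top b}{\|b\|}
$$

have sub-Gaussian norm at most $C$. Put $U_\phi=m^{-1/2}(\xi^{(h)}_j\phi(w_j))_{j\le m}$, where $w_j$ are the rows of $\mathbf W^{(h)}$. By the Hoeffding and Bernstein inequalities [22], any two such functions satisfy

$$
|\langle b',U_\phi\rangle|\le\tau\|b'\|,\qquad|\langle U_\phi,U_{\tilde\phi}\rangle-E\phi\tilde\phi|\le\tau, \tag{13}
$$

except with probability $4\exp(-cm^{0.95})$.

We require (13) at every net point and layer, with the vectors ranging over all features, all $p_{l,i}^{(h-1)}$, and all $\mathbf J_i^{l\to h-1}b$ with $b\in\mathcal V$. At layer one only the second inequality is needed. We also require $\|\mathbf W^{(h)}(0)\|\le3\sqrt m$ for $h\ge2$. There are at most $\exp(Cm^{0.9})$ requirements, so they all hold with probability at least $1-e^{-H}$.

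*Step 2: Gram matrices.* By (13), the matrices $\mathbf G^{(h)}$ satisfy Lemma 4(b) with $\epsilon_h=P\tau$. Hence

$$
\|\mathbf G^{(h)}-\mathbf K^{(h)}\|\le PH\tau,\qquad\|x_i^{(h)}\|\le P. \tag{14}
$$

*Step 3: Jacobians.* For a unit vector $b$, the quantity $E[\sigma'(w^\top x)^2(w^\top b)^2]$ is a convex combination of $E\sigma'(\|x\|Z)^2$ and $E[Z^2\sigma'(\|x\|Z)^2]$. Both are Lipschitz in $\|x\|$. By (13), (14) and Assumption 2, layer $h$ therefore multiplies the squared norm of each propagated vector by a factor in

$$
\big[\,1-2\tau,\ \ 1+Ls_hv_1(q_{h-1})+PH\tau\,\big].
$$

By (3), it follows that $\|p_{l,i}^{(h)}\|\le P$, and that $0.9\le\|\mathbf J_i^{l\to h}b\|\le P$ for $b\in\mathcal V$. The Jacobian has norm at most $2P$ on each of the coordinate subspaces, so

$$
\|\mathbf J_i^{l\to h}\|\le2P\lceil m^{0.1}\rceil^{1/2}\le m^{0.06}. \tag{15}
$$

*Step 4: derivatives of the Gram matrix.* Fix $l$ and write $\dot{\mathbf G}^{(h)}=\partial\mathbf G^{(h)}/\partial\gamma_l$. Its entries are $\langle p_i,x_j\rangle+\langle x_i,p_j\rangle$, with layer indices suppressed. Gaussian integration by parts gives

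$$
E[\sigma'(w^\top x_i)(w^\top p_i)\sigma(w^\top x_j)]=\langle p_i,x_i\rangle E[\sigma_i''\sigma_j]+\langle p_i,x_j\rangle E[\sigma_i'\sigma_j'].
$$

Combine this with (11), (13) and (14). Up to errors $\lesssim\tau$, we get $\dot{\mathbf G}^{(l)}=2\gamma_l\Phi(\mathbf K^{(l-1)})$ and, for $h>l$,

$$
\dot{\mathbf G}^{(h)}=\dot{\mathbf G}^{(h-1)}+s_hD\Phi(\mathbf K^{(h-1)})[\dot{\mathbf G}^{(h-1)}].
$$

By Taylor's formula and (2), $\Phi(\mathbf K^{(h)})$ satisfies the same linear recursion with error at most $Ps_h^2$. Also, $\|\Phi(\mathbf K^{(l)})-\Phi(\mathbf K^{(l-1)})\|\le Ps_l$.

Now apply Lemma 4(a) to $\dot{\mathbf G}^{(h)}-2\gamma_l\Phi(\mathbf K^{(h)})$. Since $s_l+\sum_hs_h^2\le PH^{-1/2}$,

$$
\|\dot{\mathbf G}^{(H)}-2\gamma_l\Phi(\mathbf K^{(H)})\|\le P|\gamma_l|H^{-1/2}+H^C\tau. \tag{16}
$$

*Step 5: from the net to $\Theta$.* Join $\theta\in\Theta$ by a segment to the nearest net point with the initial hidden weights. Starting from the net point, follow the segment while all features have norm at most $H$ and all Jacobians have norm at most $2m^{0.06}$.

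On this part of the segment, the derivative of a feature is $\lesssim m^{0.06}$ with respect to $\gamma$. With respect to the hidden weights it is $\lesssim m^{-0.44}$, because of the factor $m^{-1/2}$ in (1). Features therefore change by $\lesssim m^{-0.84}$, and preactivations change by $\lesssim m^{-0.34}$ in Euclidean norm.

Each one-layer Jacobian

$$
\mathbf I+\gamma_h\operatorname{diag}\big(\xi^{(h)}\odot\sigma'(\mathbf W^{(h)}x^{(h-1)})\big)\mathbf W^{(h)}/\sqrt m
$$

then changes by $\lesssim m^{-0.34}$. Telescoping the products and using (15), every $\mathbf J_i^{l\to h}$ changes by $\lesssim m^{-0.22}$. The two bounds that we imposed are thus never attained, and these estimates hold on the whole segment.

By (12), the vectors $p_{l,i}^{(h)}$ also change by $\lesssim m^{-0.22}$. By Lemma 4(c), $\mathbf K^{(H)}$ changes by $\lesssim1/m$. Items 1–4 now follow from (14), (16), Step 3 and the derivative bound above. ∎

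### D. Proofs of Lemma 3 and Theorems 1 and 2

*Proof of Lemma 3:* At a point of $\Theta$, define

$$
\beta=(\mathbf G+\mu\mathbf I)^{-1}y,\qquad\rho=\mu\,\beta^\top\Phi(\mathbf K^{(H)})\beta,
$$

and let $\rho_j$ be the value of $\rho$ at $\theta(j)$. Clearly $\rho\le Q$.

For the lower bound, the linear term of (10) and Assumption 2 give $\Phi(\mathbf K^{(H)})\succeq\mathbf K^{(H)}/(L^2q_H)$. Since $\mathbf K^{(H)}\succeq\mathbf K^{(1)}$, item 1 of Lemma 2 gives

$$
\beta^\top\mathbf G\beta\ge\frac{y^\top\mathbf Gy}{(\|\mathbf G\|+\mu)^2}\ge\frac1P .
$$

Replacing $\mathbf G$ by $\mathbf K^{(H)}$ on the left costs at most $Qm^{-1/50}$. Hence $\rho\ge1/Q$.

We prove (4) by induction, together with the claim that the segments between consecutive iterates lie in $\Theta$. Both hold at $k=0$. Suppose that they hold up to some $k\le k_*$ with $\eta k\le H^{9/4}$, and let $j\le k$.

*The weights.* Since $\eta(\|\mathbf G\|+\mu)\le1$,

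$$
\|a(j+1)\|\le(1-\eta\mu)\|a(j)\|+\eta\|\mathbf X(j)y\|.
$$

Thus $\|a\|$ and $\|r\|$ are at most $Q$. By item 3 of Lemma 2, the hidden weights move by at most $\eta Qm^{-0.43}$ per step. Through step $k+1$, their total displacement is below $m^{-0.4}/2$.

*The multipliers.* We have $\partial\mathcal L_\mu/\partial\gamma_h=a^\top(\partial\mathbf X/\partial\gamma_h)r$. At $a=\hat a=\mathbf X\beta$, the residual is $-\mu\beta$, so this derivative equals $-\frac\mu2\beta^\top(\partial\mathbf G/\partial\gamma_h)\beta$. Replacing $\hat a(j)$ by $a(j)$ changes it by at most $Qe_j$.

A step of size $\eta$ in $\alpha_h$ is a step of size $\eta/H^2$ in $\gamma_h$. Item 2 of Lemma 2 and the bound $g_j\ge1/H$ therefore give

$$
\gamma_h(j+1)=\gamma_h(j)\Big(1+\frac\eta{H^2}(\rho_j+\epsilon_{h,j})\Big),\qquad|\epsilon_{h,j}|\le Q\Big(H^{-1/2}+\frac{e_j}{g_j}\Big). \tag{17}
$$

*Tracking.* For $j<k$, (17) and item 3 give $\|\mathbf X(j+1)-\mathbf X(j)\|\le\eta Q(g_j+e_j)/H$. The ridge solution is $Q$-Lipschitz in $\mathbf X$. Moreover,

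$$
a(j+1)-\hat a(j)=\big(\mathbf I-\eta(\mathbf X(j)\mathbf X(j)^\top+\mu\mathbf I)\big)\big(a(j)-\hat a(j)\big).
$$

Consequently,

$$
e_{j+1}\le(1-\eta\mu)e_j+\frac{\eta Q}H(g_j+e_j)\le\Big(1-\frac{\eta\mu}2\Big)e_j+\frac{\eta Q}Hg_j .
$$

Since $g_j$ increases, this proves (5) through step $k$.

*Closing the induction.* Suppose that $k<k_*$. Substituting (5) into (17) gives $|\epsilon_{h,j}|\le QH^{-1/2}+QH(1-\eta\mu/2)^j$. Hence

$$
\frac\eta{H^2}\sum_{j\le k}|\epsilon_{h,j}|\le QH^{-1/4}+\frac QH\le\frac14H^{-1/5}.
$$

This proves the last inequality of (4) at $k+1$.

At step $k$ we have $\chi<N^9$, so $S\le P$ by (3). The multipliers are nearly equal, so $s_h\le P/H$. The next step changes each $\gamma_h$ by a relative amount of at most $Q/H$, and thus changes the $s_h$ by at most $Q/H$ in total. By Lemma 4(c), the whole segment has $\chi\le2N^9$ and lies in $\Theta$.

*The running time.* Whenever (4) holds,

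$$
1\ge g_k\ge H^{-1}\big(1+\eta/(QH^2)\big)^k.
$$

This forces $\eta k\le QH^2\log H<H^{9/4}-1$. The induction therefore ends by reaching $k_*$, before the time limit. ∎

*Proof of Theorem 1:* At $k_*$ we have $N^9\le\chi\le2N^9$. Lemmas 1 and 2 give

$$
\lambda_{\min}(\mathbf G(k_*))\ge(2N^9)^{-6}-m^{-1/50}\ge3N^{-55}.
$$

By (3), $S\ge c$, so $g_{k_*}\ge c/\sqrt H$. Since $\rho_j\le Q$, this requires $\eta k_*\ge H^2/Q$. Then (5) gives $e_{k_*}\le Q/H$, and

$$
\|r(k_*)\|\le\mu\|\beta\|+\|\mathbf X\|e_{k_*}\le\mu N^{56}/3+Q/H\le\mu N^{56}.
$$

Now switch off the weight decay, keeping the original $\mu$ in the definition of $Q$. Put $\lambda=N^{-55}$. Suppose that the iterates lie in $\Theta$ and satisfy the claimed decay through step $k$. Then $\sum_{j=k_*}^k\eta\|r(j)\|\le P$, so $\|a\|\le Q$ through step $k+1$.

At step $j$, each $\gamma_h$ moves by at most $\eta Q\|r(j)\|/H^2$, and the hidden weights move by at most $\eta Q\|r(j)\|m^{-0.43}$. Summing these bounds and using Lemma 4(c), the path stays in $\Theta$ through step $k+1$. It follows that

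$$
\|\mathbf X(j+1)-\mathbf X(j)\|\le\eta Q\|r(j)\|/H.
$$

The total change of $\mathbf X$ is at most $Q/H$, so $\mathbf G(k)\succeq2\lambda\mathbf I$. Finally,

$$
r(k+1)=(\mathbf I-\eta\mathbf G(k))r(k)+(\mathbf X(k+1)-\mathbf X(k))^\top a(k+1).
$$

Its norm is at most $(1-2\eta\lambda+\eta Q/H)\|r(k)\|\le(1-\eta\lambda)\|r(k)\|$. ∎

*Proof of Theorem 2:* The general statements follow from (3), (4) and item 4 of Lemma 2. If $v_1\ge1/4$, then (3) gives $S\le C\log\chi$. If $|\sigma|\le1$, then $q_H\le1+S$, and (9) gives $S\le C\log^2\chi$. ∎

### E. Proof of Theorem 3

*The kernel is smooth while $S\le4/H$.* By Cauchy's estimate, there is $A\ge1$ with $v_p\le A^p(p!)^2$ for all $p\ge1$. Define

$$
\Psi_h=\sum_{p\ge1}\frac{\kappa_h^{(p)}(1)}{(p!)^2}\,\zeta^p,
$$

where $\zeta=\zeta(\sigma)\in(0,1]$ is small enough that $A\Psi_1\le1/4$. For positive integers with $p_1+\dots+p_j=p$, we have $j!\prod_ip_i!\le p!$. Faà di Bruno's formula and (10) therefore give

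$$
\Psi_h\le\Psi_{h-1}+s_h\sum_{j\ge1}(A\Psi_{h-1})^j .
$$

If $S\le4/H$, induction gives $A\Psi_h\le1/2$ for all $h$. Hence $\kappa_H^{(p)}(1)\le\zeta^{-p}(p!)^2$. With $p=\lfloor\sqrt{\zeta n/8}\rfloor$,

$$
\sum_{j\ge n/2}b_j\le\frac{\kappa_H^{(p)}(1)}{(n/4)^p}\le\Big(\frac{4p^2}{\zeta n}\Big)^p\le2^{-p}.
$$

Let $z_i=(-1)^i$, so that $y=(\mathbf 1+z)/2$. For the data (6), $(x_i^\top x_l)^j$ is a trigonometric polynomial of degree $j$ in $2\pi(i-l)/n$. The corresponding matrix annihilates $z$ when $j<n/2$. By item 1 of Lemma 2,

$$
\|\mathbf Xz\|^2\le n^22^{-p}+nm^{-1/50}.
$$

Choose $c\le1/500$ small enough that $2^{-p}\le M^{-10}$. For large $n$ and $C_0$ we also have $M\ge n^2$. Throughout $\Theta\cap\{S\le4/H\}$, it follows that

$$
|u^\top z|\le\|a\|M^{-4}. \tag{18}
$$

Since $y^\top z=n/2$ and $\|z\|=\sqrt n$, it suffices to show that training stays in this set with $\|a\|\le M^2$.

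*Part (a).* In this set $\|\mathbf G\|\le2n$, so $\eta(\|\mathbf G\|+\mu)\le1$ and $\|\mathbf Xy\|\le n$. Thus, for $\eta k\le M$, we have $\|a(k)\|\le2+n\eta k\le M^2$ and $\|r(k)\|\le M^3$. The hidden weights move by at most $M^6m^{-0.43}<m^{-0.4}$ in total. By induction, the iterates remain in the set.

*Part (b).* Let $\ell(t)$ be the length of the trajectory. Consider times $t\le M$ before $\ell$ reaches $n^2$ or the hidden weights move by $m^{-0.4}$. At these times $\sum_h\alpha_h^2\le4H$, so the parameters lie in $\Theta\cap\{S\le4/H\}$. Also $\|a\|\le2+n^2$ and $\|r\|\le\|r(0)\|\le C\sqrt n$. The hidden weights move by at most $CMn^3m^{-0.43}<m^{-0.4}$. It remains to show that $\ell$ cannot reach $n^2$.

The matrix $\mathbf K^{(H)}$ is circulant with nonnegative entries, so $\mathbf K^{(H)}\mathbf 1=\nu\mathbf 1$ with $\nu\ge1$. At each time, put $a^*=\mathbf X\mathbf 1/(2\nu)$. Item 1 of Lemma 2 gives

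$$
\|a^*\|\le\sqrt n,\qquad\|\mathbf X^\top a^*-\mathbf 1/2\|\le\sqrt n\,M^{-10}.
$$

Define $\mathcal E=\mathcal L_0-n/8=\frac12\|u-\mathbf 1/2\|^2-\frac12u^\top z$. Then $r^\top(u-\mathbf 1/2)=2\mathcal E+\frac12u^\top z$. By (18),

$$
\mathcal E\ge-M^{-2},\qquad\langle\nabla_a\mathcal L_0,\,a-a^*\rangle\ge2\mathcal E-M^{-2}.
$$

As long as $\mathcal E\ge M^{-2}$, the second inequality implies both

$$
\|\nabla\mathcal L_0\|\ge\frac{\mathcal E}{\|a\|+\sqrt n}\qquad\text{and}\qquad\frac12\frac d{dt}\|a\|^2\le\sqrt n\,\|\nabla\mathcal L_0\|.
$$

The latter gives $\|a\|^2\le4+2\sqrt n\,\ell$. Since $d\ell=-d\mathcal E/\|\nabla\mathcal L_0\|$ and $\mathcal E(0)\le Cn$, the former gives

$$
\ell\le\Big(\sqrt{4+2\sqrt n\,\ell}+\sqrt n\Big)\log(CnM^2).
$$

Because $\log M\le\sqrt n$, this yields $\ell\le Cn^{3/2}$.

Once $\mathcal E\le M^{-2}$, the loss can fall by at most $2M^{-2}$ more. By the Cauchy–Schwarz inequality, the additional length up to time $M$ is at most $\sqrt{2/M}$. Hence $\ell\le Cn^{3/2}+1<n^2$ throughout $[0,M]$. ∎

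## References

[1] Z. Zhang, Z. Ling, T. Lin, and Z. Lin, "Gradient descent optimizes normalization-free ResNets," IJCNN, 2023.

[2] H. Zhang, Y. N. Dauphin, and T. Ma, "Fixup initialization: Residual learning without normalization," ICLR, 2019.

[3] S. De and S. Smith, "Batch normalization biases residual blocks towards the identity function in deep networks," NeurIPS, 2020.

[4] T. Bachlechner, B. P. Majumder, H. Mao, G. Cottrell, and J. McAuley, "ReZero is all you need: Fast convergence at large depth," UAI, 2021.

[5] S. Du, J. Lee, H. Li, L. Wang, and X. Zhai, "Gradient descent finds global minima of deep neural networks," ICML, 2019.

[6] A. Panigrahi, A. Shetty, and N. Goyal, "Effect of activation functions on the training of overparametrized neural nets," ICLR, 2020.

[7] A. Brock, S. De, and S. L. Smith, "Characterizing signal propagation to close the performance gap in unnormalized ResNets," ICLR, 2021.

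[8] S. Hayou, E. Clerico, B. He, G. Deligiannidis, A. Doucet, and J. Rousseau, "Stable ResNet," AISTATS, 2021.

[9] P. Marion, A. Fermanian, G. Biau, and J.-P. Vert, "Scaling ResNets in the large-depth regime," arXiv:2206.06929.

[10] G. Yang and S. Schoenholz, "Mean field residual networks: On the edge of chaos," NeurIPS, 2017.

[11] A.-S. Cohen, R. Cont, A. Rossier, and R. Xu, "Scaling properties of deep residual networks," ICML, 2021.

[12] M. Velikanov, I. Chahed, J. Zuo, D. E. Rhaiem, Y. Belkada, and H. Hacid, "Learnable multipliers: Freeing the scale of language model matrix layers," arXiv:2601.04890.

[13] M. Wang, S. Zhu, Y. Fang, B. Li, K. Shen, and S. Zhong, "Negligible in size, significant in effect: On scale vectors in large language models," arXiv:2605.26895.

[14] Z. Allen-Zhu, Y. Li, and Z. Song, "A convergence theory for deep learning via over-parameterization," ICML, 2019.

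[15] R. Barboni, G. Peyré, and F.-X. Vialard, "On global convergence of ResNets: From finite to infinite width using linear parameterization," arXiv:2112.05531.

[16] P. Marion, Y.-H. Wu, M. E. Sander, and G. Biau, "Implicit regularization of deep residual networks towards neural ODEs," arXiv:2309.01213.

[17] Y. Wang, "Convergence of gradient descent for general neural network architectures beyond the NTK regime," arXiv:2606.23364.

[18] N. Agarwal, P. Awasthi, and S. Kale, "A deep conditioning treatment of neural networks," arXiv:2002.01523.

[19] A. Daniely, R. Frostig, and Y. Singer, "Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity," NeurIPS, 2016.

[20] G. H. Golub and V. Pereyra, "The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate," SIAM J. Numer. Anal., vol. 10, 1973.

[21] P. Marion and R. Berthier, "Leveraging the two-timescale regime to demonstrate convergence of neural networks," NeurIPS, 2023.

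[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.
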